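# Must a Safe Policy Randomize? Policy Learning from an Observational Study and Two Partial Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Joshi, Zhang and Bareinboim learn treatment policies from a confounded observational study and two randomized trials, each of which records only part of the covariates. A policy is *safe* if it matches current practice in every causal model compatible with these data. This paper asks whether a safe policy can always be chosen deterministic, and answers the question for binary actions and outcomes. With any two of the three data sources, it can. With all three, every rational polytope in the unit cube is a projection of some set of safe policies. Safety can therefore force any rational treatment probability, and deciding whether a deterministic safe policy exists is NP-complete. Nevertheless, a polynomial-time algorithm finds a deterministic policy whose worst-case reward is within $\rho/8$ of optimal, where $\rho$ is the frequency of the rarer treatment in the observational study. This bound does not depend on the number of covariate values and is attained for every $\rho\le 2/5$.

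## 1 Introduction

Clinical guidelines are usually deterministic: patients with the same record receive the same treatment. When treatment effects are identified, this costs nothing. It also costs nothing under the maximin criterion when the mean outcomes range over separate intervals, since the learner can pick the action with the larger lower bound in each stratum [6]. Randomized treatment rules are mostly associated with a different criterion, minimax regret [6, 16, 17].

Joshi, Zhang and Bareinboim [13] consider a setting in which the strata are coupled. An observational study records covariates $\mathbf C_1$ and $\mathbf C_2$, but its treatments are confounded. One trial records only $\mathbf C_1$, and another records only $\mathbf C_2$. They define a maximin program over stochastic policies, relax it by bounding each stratum separately, and threshold the learned scores in their experiments. The relaxed objective is linear in the policy, so it always has a deterministic maximizer. This leaves open whether the original program does.

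It does not. We give a population with eight strata in which current practice succeeds with probability $75\%$. A policy that tosses a fair coin in two strata is guaranteed $77.5\%$. No deterministic policy is guaranteed more than $72.5\%$.

We make three contributions. (1) We locate the phenomenon: it requires all three data sources and at least three values of each covariate (Thm. 1). (2) We show that the sets of safe policies realize all rational polytopes in the unit cube, and that deterministic safety is NP-hard even with a constant margin (Thm. 2, Cor. 1). (3) We prove a sharp bound on the loss from giving up randomization, together with an algorithm that meets it. We also show that policies using $k$ treatment probabilities lose $\Theta(1/k)$ in the worst case (Thms. 3 and 4). Related work is discussed in Appendix A, and the proofs are in Appendix B.

## 2 Preliminaries

We use the structural causal models (SCMs) of [13]. An action $X\in\{0,1\}$ affects an outcome $Y\in\{0,1\}$ but does not affect the covariates $\mathbf C=(\mathbf C_1,\mathbf C_2)$, which have finite domains. Unobserved variables may confound all of these. Consequently, every joint law of $(X,Y_0,Y_1,\mathbf C)$ comes from some SCM, where $Y_0,Y_1$ are the potential outcomes and $Y=Y_X$.

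The data sources are the following exactly known distributions, all generated by one SCM:

$$\text{Obs}:\ P(X,Y,\mathbf C_1,\mathbf C_2),\qquad \text{Exp}(\mathbf C_i):\ P_X(Y,\mathbf C_i),\quad i=1,2.$$

A *stratum* $c=(c_1,c_2)$ is a cell in row $c_1$ and column $c_2$ of a table. A policy takes action $1$ in stratum $c$ with probability $\pi(c)$. It is *deterministic* if all $\pi(c)\in\{0,1\}$. Let $\mathbb M$ be the set of SCMs compatible with the available sources, which are all three unless stated otherwise.

**Definition 1 (Safe Policy).** The worst-case reward of $\pi$ is $V(\pi)=\min_{\mathcal M\in\mathbb M}\mathbb E_\pi[Y;\mathcal M]$. The policy is *safe* if $V(\pi)\ge\mathbb E[Y]$. It is *maximin* if it attains $V^*=\max_\pi V(\pi)$.

This is the program in [13, Eq. (3)], taken over all policies. We write $z^+=\max\{z,0\}$, $\langle f,q\rangle=\sum_c f(c)q(c)$, and

$$n_{xy}(c)=P(X=x,Y=y,c),\qquad u_x(c)=P(X\ne x,c),\qquad m_y(c)=\min_x n_{xy}(c).$$

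## 3 The Exact Maximin Program

The unknown parts of the reward are the tables $q_x(c)=P(Y_x=1,X\neq x,c)$:

$$\mathbb E_\pi[Y]=\langle\pi,\,n_{11}+q_1\rangle+\langle1-\pi,\,n_{01}+q_0\rangle.\tag{1}$$

Together with Obs, the trials determine the row and column sums of $q_x$. Equivalently, they determine $\Lambda_x(f)=\langle f,q_x\rangle$ for every $f$ in the space $\mathcal A$ of *additive scores* $f(c)=a(c_1)-b(c_2)$. The two lemmas below also hold for Obs with one trial, in which case $\mathcal A$ consists of the functions of that trial's covariate.

**Lemma 1.** *The pairs $(q_0,q_1)$ induced by $\mathbb M$ form the product $Q_0\times Q_1$, where*

$$Q_x=\{q:\ 0\le q\le u_x,\ \ \langle f,q\rangle=\Lambda_x(f)\ \text{ for all }f\in\mathcal A\}.$$

By duality, each action contributes one additive score. The policy can then be eliminated. Let $\psi(f,g)=\max\{0,\,f-1,\,-g,\,f-g\}$. For $f,g\in\mathcal A$, with the argument $c$ suppressed, define

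$$\begin{aligned}\Phi(f,g)=\Lambda_1(f)+\Lambda_0(1-g)-\sum_c\Big[&(n_{00}-m_0)(f-1)^++(n_{01}-m_1)f^+\\&+(n_{10}-m_0)(-g)^++(n_{11}-m_1)(1-g)^+\\&+(m_0+m_1)\,\psi(f,g)+m_1\Big].\end{aligned}\tag{2}$$

Let $\hat f,\hat g$ be the scores clipped to $[0,1]$, and set

$$\pi^{f,g}=\begin{cases}\hat f&\text{if }n_{00}\ge n_{10},\ n_{01}\ge n_{11},\\ \max\{\hat f,\hat g\}&\text{if }n_{00}\ge n_{10},\ n_{01}<n_{11},\\ \min\{\hat f,\hat g\}&\text{if }n_{00}<n_{10},\ n_{01}\ge n_{11},\\ \hat g&\text{if }n_{00}<n_{10},\ n_{01}<n_{11}.\end{cases}\tag{3}$$

**Lemma 2 (Two Scores).** *For all $f,g\in\mathcal A$, we have $V(\pi^{f,g})\ge\mathbb E[Y]+\Phi(f,g)$. Moreover, $V^*=\mathbb E[Y]+\max_{f,g\in\mathcal A}\Phi(f,g)$, and the maximum is attained.*

Thus some maximin policy uses one of two clipped additive scores in every stratum. The case in Eq. (3) is set by which action was more common among the observed failures and among the observed successes. Maximizing $\Phi$ is a linear program.

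### 3.1 Safe Policies from Two Data Sources

**Theorem 1.** *A deterministic maximin policy exists in each of the following cases.*

*(i) At most two of* Obs, Exp$(\mathbf C_1)$, Exp$(\mathbf C_2)$ *are available.*

*(ii) All three are available, and $\mathbf C_1$ or $\mathbf C_2$ takes at most two values.*

Case (i) covers every level of the hierarchy of data sources in [13, Fig. 2] except the top. If Obs is missing, the proof shows more: it is maximin to follow the better of the two trials and ignore the other.

## 4 Safe Policies from Three Data Sources

Randomization is already needed in the smallest case that Thm. 1 leaves open. Consider the following observational distribution, whose entries are $80\,(n_{00},n_{01},n_{10},n_{11})$.

| | $c_2=1$ | $c_2=2$ | $c_2=3$ |
|---|---|---|---|
| $c_1=1$ | $(3,5,3,5)$ | $(8,0,0,0)$ | $(0,0,0,8)$ |
| $c_1=2$ | $(0,8,0,0)$ | $(3,5,3,5)$ | $(0,0,0,8)$ |
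| $c_1=3$ | $(0,0,0,8)$ | $(0,0,0,8)$ | $(0,0,0,0)$ |

Generate the trials from the SCM in which the action not taken succeeds with probability $1/2$. The baseline is $\mathbb E[Y]=0.75$. Each off-diagonal stratum has an action that is optimal in all compatible models. With those actions fixed, Lem. 3 below gives

$$V(\pi)=0.775-\tfrac1{20}\,|\pi(1,1)+\pi(2,2)-1|-\tfrac1{20}\,|\pi(1,1)-\pi(2,2)|.\tag{4}$$

To cancel the uncertainty about action $1$, the two probabilities must sum to one. To cancel the uncertainty about action $0$, they must be equal. A fair coin does both, whereas every deterministic policy has $V(\pi)\le0.725$.

This example encodes the equation $z+z=1$. We now encode arbitrary systems.

**Definition 2 (Counting System).** A counting system has variables $z_i\in[0,1]$ and equations

$$\sum_{e\in S_j}z_{v(e)}=b_j.$$

The $S_j$ are disjoint sets of *occurrences*, with $|S_j|\ge2$ and $b_j\in\{0,\dots,|S_j|\}$. The map $v$ sends the occurrences onto the variables, and a variable may occur repeatedly in one equation. Put $N=\sum_j|S_j|$ and $B=\sum_jb_j$.

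Given such a system and a margin $\gamma\in[0,1/10]$, we build an SCM. Both covariates range over the disjoint union of the occurrences and the variables. Order each $S_j$ cyclically, and let $e'$ denote the successor of $e$. Put

$$\eta=\tfrac12+\tfrac B{2N}-5\gamma\in[0,1].$$

The strata of positive probability are listed below, with masses in units of $1/(5N)$.

| Stratum | Mass | Observed action and outcome |
|---|---|---|
| decision $(e,e)$ | $2$ | $X$ is a fair coin; independently, $Y=1$ with probability $\eta$ |
| link $(e,e')$ | $1$ | $X=0$; $Y=0$ on $b_j$ of the links of $S_j$, and $Y=1$ on the rest |
| hubs $(e,v(e))$ and $(v(e),e)$ | $1$ each | $X=1$, $Y=1$ |

The outcome of the action not taken is an independent fair coin. Call a policy *regular* if, on links and hubs, it repeats the observed action where that action succeeded and switches where it failed. Write $\pi_e=\pi(e,e)$ and

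$$\Delta(\pi)=\sum_j\Big|\sum_{e\in S_j}\pi_e-b_j\Big|+\sum_i\min_{t\in[0,1]}\sum_{e:\,v(e)=i}|\pi_e-t|.\tag{5}$$

**Lemma 3.** *For the data generated by this SCM,*

$$V(\pi)\le\mathbb E[Y]+\gamma-\frac{\Delta(\pi)}{10N},$$

*with equality when $\pi$ is regular.*

Note that $\Delta(\pi)=0$ exactly when $\pi_e=z_{v(e)}$ for a solution $z$ of the system. The example above has $N=2$ and $\gamma=1/40$.

**Theorem 2 (Universality).** *For every nonempty rational polytope $K\subseteq[0,1]^d$, there are rational data and strata $s_1,\dots,s_d$ such that*

$$\{(\pi(s_1),\dots,\pi(s_d)):\ \pi\text{ is safe}\}=K.$$

For instance, there are data for which safe policies exist and all of them treat a certain stratum with probability exactly $17/91$.

**Corollary 1.** *Deciding whether a deterministic safe policy exists is NP-complete. It is even NP-hard to distinguish the following cases, given a stochastic policy with $V(\pi)=\mathbb E[Y]+\frac1{2000}$.*

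*(a) Some deterministic policy has $V(\pi)\ge\mathbb E[Y]+\frac1{2000}$.*

*(b) Every deterministic policy has $V(\pi)\le\mathbb E[Y]-\frac1{2000}$.*

## 5 Safe Policy Learning with Limited Randomization

We next bound the reward that randomization can secure. Let $V^{(k)}$ be the largest $V(\pi)$ over policies with values in $\{0,\frac1k,\dots,1\}$. Thus $V^{(1)}$ is the best deterministic guarantee. Define

$$\rho=\min_xP(X=x),\qquad \omega=\sum_c\big(m_0(c)+m_1(c)\big).$$

The quantity $\omega$ is the Bayes error of guessing the observed action from $(Y,\mathbf C)$.

Our method rounds the scores of Lem. 2. For $f(c)=a(c_1)-b(c_2)$ and $\theta\in[0,1)$, let

$$R_\theta f(c)=\frac{\lfloor k\,a(c_1)+\theta\rfloor-\lfloor k\,b(c_2)+\theta\rfloor}{k}.\tag{6}$$

The result is again an additive score. As $\theta$ varies, at most $|\Omega_{\mathbf C_1}|+|\Omega_{\mathbf C_2}|+1$ different scores arise, where $\Omega$ denotes a domain.

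**Algorithm 1 (Score Rounding).** *Input:* the three distributions and an integer $k\ge1$.

1. Label the actions so that $P(X=0)=\rho$. Find $(f,g)$ maximizing $\Phi$.
2. List all distinct pairs of the following two kinds, for $\theta,\theta'\in[0,1)$:
$$\text{(I)}\ \ (F,G)=(R_\theta f,\ R_{\theta'}g),\qquad\text{(II)}\ \ (F,G)=\big(R_\theta(f-g)+R_{\theta'}g,\ R_{\theta'}g\big).$$
3. Return $\pi^{F,G}$ for a listed pair with the largest $\Phi(F,G)$.

**Theorem 3.** *Alg. 1 runs in polynomial time. It returns a policy $\pi$ with values in $\{0,\frac1k,\dots,1\}$ such that*

$$V(\pi)\ \ge\ V^*-\frac1k\min\Big\{\frac\rho8,\ \frac\omega4\Big\}.$$

The idea is that $\Phi$ bends only where $f$, $g$ or $f-g$ is an integer. Any two of these three scores can be rounded without loss, at the expense of the third. In each stratum, the coupling term $\psi$ is affected by at most one of the two kinds of rounding.

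With $k=1$, the theorem gives a simple sufficient condition. If some stochastic policy is certified to beat the baseline by $\rho/8$, then Alg. 1 returns a deterministic safe policy. A margin of $1/16$ always suffices.

### 5.1 Sharpness of the Guarantee

**Theorem 4.** *(i) For every $\rho\in[0,2/5]$, there are data with $\min_xP(X=x)=\rho$ such that $V^*-V^{(k)}=\rho/(8k)$ for every odd $k$.*

*(ii) For every $k\ge1$, there are data for which each policy taking at most $k$ distinct values, chosen freely in $[0,1]$, has $V(\pi)\le V^*-\frac1{480k}$.*

Part (i) shows that the worst-case cost of determinism is exactly $\rho/8$ when $\rho\le2/5$. Part (ii) shows that, in the worst case, adapting the treatment probabilities to the data improves on an evenly spaced grid by only a constant factor.

## 6 Conclusions

Combining an observational study with two partial trials can certify an improvement that only a randomized policy delivers. No two of these sources have this property. The required probabilities can satisfy arbitrary rational linear constraints, and deciding whether they can be avoided is NP-complete. Their benefit is at most one eighth of the frequency of the rarer treatment, and this constant is optimal.

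# Appendix

## A Related Work

**Partial Identification and Safe Policy Learning.** The model and the maximin program are those of [13]. Other work bounds policy values or improves on a baseline under sensitivity models, extrapolation assumptions or graphical constraints [14, 3, 2]. Li, Litvin and Manski [15] bound stratum means from one-covariate trial summaries. Cui [6] contrasts deterministic maximin rules with randomized minimax-regret rules. Our results show that this contrast can fail when data sources are combined.

**Randomization in Robust Decisions.** It is known that coupled uncertainty can make randomization useful [18, 9] and can make deterministic robust policies hard to compute [19]. Here the uncertainty set is fixed by the study design. To our knowledge, the classification, universality and sharp loss for this design are new. The trials-only case of Thm. 1 is a causal analogue of the best-source theorem of de Oliveira, Ishii and Lin [8, Thm. 1]. Their decision maker knows the joint law of the state and each signal, whereas a trial does not identify the joint law of $(Y_0,Y_1)$.

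**Techniques.** Thm. 2 is in the spirit of the universality of two-commodity flows [12, 10] and three-way tables [7], although our construction is direct. Rounding with a shared threshold, as in Eq. (6), is standard [4]. The system used for Thm. 4(ii) is modeled on linearity testing [5]. Apart from standard linear programming, the only external result we use is Håstad's theorem, stated in B.3.

## B Proofs

### B.1 The Exact Maximin Program

*Proof of Lemma 1.* Every compatible model has $0\le q_x\le u_x$. The sum of $q_x$ over the row or column $c_i$ equals $P_x(Y=1,c_i)-P(X=x,Y=1,c_i)$. Hence $q_x\in Q_x$.

Conversely, take $(q_0,q_1)\in Q_0\times Q_1$. Draw $(X,Y,\mathbf C)$ from the observational law and set $Y_X=Y$. Draw $Y_{1-X}$ as a Bernoulli variable with mean $q_{1-X}(\mathbf C)/u_{1-X}(\mathbf C)$, whose denominator is almost surely positive. This model induces $(q_0,q_1)$ and reproduces the data. □

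*Proof of Lemma 2.* For any table $w$, linear programming duality gives

$$\min_{q\in Q_x}\langle w,q\rangle=\max_{f\in\mathcal A}\Big[\Lambda_x(f)+\min_{0\le q\le u_x}\langle w-f,q\rangle\Big]=\max_{f\in\mathcal A}\big[\Lambda_x(f)-\langle u_x,(f-w)^+\rangle\big].$$

Apply this to Eq. (1), with multiplier $f$ for $x=1$ and $1-g$ for $x=0$. Since $u_1=n_{00}+n_{01}$, $u_0=n_{10}+n_{11}$ and $\mathbb E[Y]=\sum_c(n_{01}+n_{11})$, we obtain

$$V(\pi)-\mathbb E[Y]=\max_{f,g\in\mathcal A}\Big[\Lambda_1(f)+\Lambda_0(1-g)-\sum_c\ell_c(\pi(c))\Big],\tag{7}$$

where

$$\ell_c(p)=n_{00}(f-p)^++n_{01}\max\{f,p\}+n_{10}(p-g)^++n_{11}\big(1-\min\{p,g\}\big).\tag{8}$$

It remains to minimize $\ell_c$ over $p\in[0,1]$. Use the identity

$$\max\{f,p\}+1-\min\{p,g\}=1+(f-p)^++(p-g)^+.$$

It shows that $\ell_c(p)-m_1$ is the following nonnegative combination of five functions.

| Function of $p$ | Weight | Minimized whenever | Minimum |
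|---|---|---|---|
| $(f-p)^+$ | $n_{00}-m_0$ | $p\ge\hat f$ | $(f-1)^+$ |
| $\max\{f,p\}$ | $n_{01}-m_1$ | $p\le\hat f$ | $f^+$ |
| $(p-g)^+$ | $n_{10}-m_0$ | $p\le\hat g$ | $(-g)^+$ |
| $1-\min\{p,g\}$ | $n_{11}-m_1$ | $p\ge\hat g$ | $(1-g)^+$ |
| $(f-p)^++(p-g)^+$ | $m_0+m_1$ | $p$ is between $\hat f$ and $\hat g$ | $\psi(f,g)$ |

For the last row, the function equals $(f-1)^++(-g)^++(\hat f-p)^++(p-\hat g)^+$. Its minimum is therefore $(f-1)^++(-g)^++(\hat f-\hat g)^+$. In each range of $g$, this agrees with

$$\psi(f,g)=\begin{cases}f^+-g&\text{if }g\le0,\\ (f-g)^+&\text{if }0\le g\le1,\\ (f-1)^+&\text{if }g\ge1.\end{cases}\tag{9}$$

At most one of rows 1 and 3 has positive weight, and likewise for rows 2 and 4. In each of the four cases, the value in Eq. (3) minimizes all rows of positive weight simultaneously. So $\min_p\ell_c(p)$ is the bracket in Eq. (2), and $\pi^{f,g}(c)$ attains it.

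Substituting $\pi^{f,g}$ in Eq. (7) proves the first claim. Maximizing Eq. (7) over $\pi$ proves the second. The joint maximization over $(\pi,f,g)$ is a linear program with finite value, so its maximum is attained. □

### B.2 Proof of Theorem 1

**Case I: Obs alone.** The only constraints are $0\le q_x\le u_x$. The choice $q_0=q_1=0$ is worst for every policy. Hence $V$ is affine in $\pi$ and has a deterministic maximizer.

**Case II: trials without Obs.** Let $v_i=\sum_{c_i}\max_xP_x(Y=1,c_i)$. A deterministic policy depending only on $\mathbf C_i$ earns $v_i$ in every model compatible with trial $i$.

In any model, no policy earns more than $W=P(Y_0=1\text{ or }Y_1=1)$. Every law of $(Y_0,Y_1,\mathbf C_i)$ compatible with trial $i$ has $W\ge v_i$. Equality holds for the law $L_i$ under which the events $\{Y_0=1\}$ and $\{Y_1=1\}$ are nested within each level of $\mathbf C_i$. This settles the case of one trial.

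For two trials, suppose $v_1\ge v_2$. The true law of $(Y_0,Y_1,\mathbf C_2)$ has $W\ge v_1$, while $L_2$ has $W=v_2$. Some mixture $L_2'$ of the two therefore has $W=v_1$, and it is compatible with trial 2.

The laws $L_1$ and $L_2'$ agree on $\mathbb E[Y_0]$, $\mathbb E[Y_1]$ and $W$. These three numbers determine the law of $(Y_0,Y_1)$. Glue $L_1$ and $L_2'$ by making the covariates independent given $(Y_0,Y_1)$. The resulting model is compatible with both trials, and no policy earns more than $v_1$ in it. Hence $V^*=v_1$.

**Case III: all three sources, with $\mathbf C_1\in\{1,2\}$.** By Lem. 2 and Eq. (3), it suffices to find integer-valued scores maximizing $\Phi$.

Let $H$ be the plane of vectors in $\mathbb R^3$ whose coordinates sum to zero, and put $h=(f,-g,g-f)\in H$. Additivity means that

$$h(1,c_2)=\beta_{c_2},\qquad h(2,c_2)=\beta_{c_2}+\delta,$$

with free parameters $\beta_{c_2},\delta\in H$. Consider the linear forms $\beta_{c_2}^s$, $\beta_{c_2}^s+\delta^s$ and $\delta^s$, for $s=1,2,3$. Their integer level sets cut the parameter space into bounded polytopes, and $\Phi$ is affine on each. So $\Phi$ is maximized at a vertex of this arrangement. At a vertex, no nonzero direction preserves all the forms that take integer values there.

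Suppose $\delta\notin\mathbb Z^3$ at this vertex. Then $\delta$ has at most one integer coordinate. Choose a nonzero $\dot\delta\in H$ that vanishes at that coordinate, if there is one. On $H$, a sum of distinct coordinates is zero or is plus or minus a single coordinate. Thus, for every $T\subseteq\{1,2,3\}$,

$$\sum_{s\in T}\delta^s\in\mathbb Z\quad\Longrightarrow\quad\sum_{s\in T}\dot\delta^s=0.\tag{10}$$

For each column parameter $\beta$, set $\dot\beta^s=0$ if $\beta^s\in\mathbb Z$, and set $\dot\beta^s=-\dot\delta^s$ if $\beta^s+\delta^s\in\mathbb Z$. When both rules apply, they agree by Eq. (10).

If some coordinates are left unspecified, choose them so that $\dot\beta\in H$. Otherwise, let $T=\{s:\beta^s\notin\mathbb Z\}$. Then

$$\sum_{s\in T}\delta^s=\sum_{s\notin T}\beta^s+\sum_{s\in T}(\beta^s+\delta^s)\in\mathbb Z,$$

so $\dot\beta\in H$ by Eq. (10). We have built a nonzero direction preserving all integer forms, a contradiction.

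Hence $\delta\in\mathbb Z^3$. If some $\beta_{c_2}$ were not integral, it would have at most one integer coordinate. It could then be moved alone within $H$ while preserving that coordinate, again a contradiction. The vertex is therefore integral. The case of binary $\mathbf C_2$ is symmetric.

**Case IV: Obs with one trial, or a constant covariate.** The scores depend on one covariate only. The argument of Case III applies with $\delta$ fixed at $0$. □

### B.3 Universality and Hardness

*Proof of Lemma 3.* On links and hubs, the observed action either always succeeds or always fails. The regular choice is therefore optimal there in every compatible model. It suffices to prove the equality for regular policies. We measure mass in units of $1/(5N)$.

The capacity $u_1$ is $1$ on decision strata and links, and $0$ elsewhere. Among these strata, row $e$ contains exactly $(e,e)$ and $(e,e')$. Column $e'$ contains exactly $(e,e')$ and $(e',e')$. Each of these rows and columns has $q_1$-sum $1$. So $Q_1$ consists of the tables

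$$q_1(e,e)=\tfrac12+\sigma_j,\qquad q_1(e,e')=\tfrac12-\sigma_j\qquad(e\in S_j),$$

with $|\sigma_j|\le\frac12$.

The capacity $u_0$ is $1$ on decision strata and hubs, and $0$ elsewhere. The sums in row $e$ and column $e$ give

$$q_0(e,e)=\tfrac12+\tau_e,\qquad q_0(e,v(e))=q_0(v(e),e)=\tfrac12-\tau_e,$$

with $|\tau_e|\le\frac12$. The row and column of variable $i$ add the single condition $\sum_{e:v(e)=i}\tau_e=0$.

For a regular policy, Eq. (1) becomes

$$5N\,\mathbb E_\pi[Y]=\sum_j\sum_{e\in S_j}\big[\eta+\tfrac12+\pi_e\sigma_j+(1-\pi_e)\tau_e\big]+\sum_jb_j\big(\tfrac12-\sigma_j\big)+(N-B)+2N.$$

Also, $5N\,\mathbb E[Y]=2\eta N+(N-B)+2N$. Subtracting, and using $\sum_e\tau_e=0$ and the definition of $\eta$, gives

$$5N\big(\mathbb E_\pi[Y]-\mathbb E[Y]\big)=5N\gamma+\sum_j\sigma_j\Big(\sum_{e\in S_j}\pi_e-b_j\Big)-\sum_e\pi_e\tau_e.$$

By Lem. 1, we may minimize over $\sigma$ and $\tau$ separately. The minimum over $\sigma$ is $-\frac12$ times the first sum in Eq. (5).

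For a variable with $r$ occurrences and any $t$, summing over those occurrences gives

$$\sum\pi_e\tau_e=\sum(\pi_e-t)\tau_e\le\tfrac12\sum|\pi_e-t|.$$

For equality, let $t$ be a median. Take $\tau_e=\frac12$ on the $\lfloor r/2\rfloor$ largest values of $\pi_e$, $\tau_e=-\frac12$ on the $\lfloor r/2\rfloor$ smallest, and $\tau_e=0$ on any remaining one. The overall minimum is thus $5N\gamma-\Delta(\pi)/2$. □

We record a consequence of the triangle inequality. If the numbers $t_i$ attain the minima in Eq. (5), then

$$\sum_j\Big|\sum_{e\in S_j}t_{v(e)}-b_j\Big|\le\Delta(\pi).\tag{11}$$

*Proof of Theorem 2.* Describe $K$ within $[0,1]^d$ by inequalities $\sum_ia_iz_i\le b$ with integer coefficients. Replace each by

$$\sum_ia_iz_i+Mw=b,\qquad M=|b|+\sum_i|a_i|+2,$$

where $w\in[0,1]$ is a new variable. For every $i\le d$, add a variable $\bar z_i$ and the equation $z_i+\bar z_i=1$. Remove negative coefficients by substituting $z_i=1-\bar z_i$, and write each positive coefficient as repeated occurrences.

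Every equation now has at least two occurrences. Its right-hand side is an integer in $[0,|S_j|]$, because $K$ is nonempty. We have obtained a counting system whose solutions project onto $K$.

Take $\gamma=0$. By Lem. 3, every safe policy has $\Delta(\pi)=0$, and every regular policy with $\Delta(\pi)=0$ is safe. Let $s_i$ be the decision stratum of any occurrence of $z_i$. □

*Proof of Corollary 1.* By Lem. 1, $V(\pi)$ is computed by linear programming. The problem is therefore in NP.

Håstad [11] proved the following for every $\varepsilon>0$: for formulas with exactly three literals per clause, it is NP-hard to distinguish satisfiable ones from those in which no assignment satisfies more than a fraction $7/8+\varepsilon$ of the clauses. Take $\varepsilon=1/72$ and a formula with $m$ clauses. In the second case, every assignment violates at least $m/9$ clauses.

For each appearance of a negated variable $z$, introduce a fresh variable $\bar z$ and the equation $z+\bar z=1$. For a clause whose literals are represented by $\lambda_1,\lambda_2,\lambda_3$, introduce fresh variables $w,w'$ and the equation

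$$\lambda_1+\lambda_2+\lambda_3+w+w'=3.$$

This counting system has $N\le11m$. Build its SCM with $\gamma=1/2000$, which takes polynomial time.

Setting every literal to $1/2$ and every $w,w'$ to $3/4$ solves the system. This gives the stated stochastic policy. If the formula is satisfiable, the system has a $0/1$ solution, and (a) holds.

In the second case, let $\pi$ be deterministic. The minimizers $t_i$ in Eq. (5) can be taken in $\{0,1\}$, and they define an assignment. Each violated clause causes an error of at least $1$ in one of its own equations. By Eq. (11), $\Delta(\pi)\ge m/9$. Hence

$$V(\pi)-\mathbb E[Y]\le\frac1{2000}-\frac1{990}<-\frac1{2000}.\qquad\square$$

### B.4 The Rounding Guarantee

A *hinge* is a function $(z-t)^+$ or $(t-z)^+$ with $t\in\frac1k\mathbb Z$. The *excess* of a function $\phi$ at a random argument $Z$ is $\mathbb E[\phi(Z)]-\phi(\mathbb E[Z])$.

**Lemma 4.** *Let $\theta,\theta'$ be independent and uniform on $[0,1)$. Let $f,g\in\mathcal A$, and fix a stratum $c$.*

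*(a) $R_\theta f(c)$ has mean $f(c)$ and lies in $\{\lfloor kf(c)\rfloor/k,\ \lceil kf(c)\rceil/k\}$. Every hinge has excess $0$ at it.*

*(b) Every hinge has excess at most $1/(4k)$ at $R_\theta f(c)\pm R_{\theta'}g(c)$.*

*Proof.* For real $r$ and $s$, we have $\mathbb E\lfloor r+\theta\rfloor=r$ and $\lfloor r\rfloor-\lfloor s\rfloor\in\{\lfloor r-s\rfloor,\lceil r-s\rceil\}$. A hinge is affine between consecutive grid points. This proves (a).

In (b), the random argument has the form $z_0+(\xi+\xi')/k$. Here $z_0$ is a grid point, and $\xi,\xi'$ are independent Bernoulli variables with some means $p,p'$. A hinge is affine on the three possible values unless $t=z_0+1/k$. In that case, either orientation of the hinge has excess

$$\frac{pp'-(p+p'-1)^+}{k}=\frac{\min\{pp',\,(1-p)(1-p')\}}k\le\frac{\sqrt{p(1-p)\,p'(1-p')}}{k}\le\frac1{4k}.\qquad\square$$

*Proof of Theorem 3.* The algorithm solves one linear program and compares polynomially many pairs. Each pair has values in $\frac1k\mathbb Z$, so Eq. (3) gives a policy with the required values.

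For the analysis, draw $\theta,\theta'$ independently and uniformly. Under both (I) and (II), the pair $(F,G)$ has mean $(f,g)$. The affine part of $\Phi$ is therefore preserved in expectation. Let $D_{\rm I}$ and $D_{\rm II}$ denote $\Phi(f,g)-\mathbb E[\Phi(F,G)]$ under the two schemes. Each is the weighted sum of the excesses of the terms in Eq. (2).

Since $0$ and $1$ are grid points, $G(c)$ stays in whichever of $(-\infty,0]$, $[0,1]$ and $[1,\infty)$ contains $g(c)$. One line of Eq. (9) thus applies both before and after rounding.

Under (I), $F$ and $G$ are direct roundings, and $F-G$ is a difference of independent ones. Under (II), $G$ and $F-G$ are direct roundings, and $F$ is a sum of independent ones. Lem. 4 gives the following upper bounds on the excesses.

| Term | Total weight in stratum $c$ | (I) | (II) |
|---|---|---|---|
| $(f-1)^+$ and $f^+$ | $n_{00}+n_{01}-m_0-m_1$ | $0$ | $\frac1{4k}$ |
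| $(-g)^+$ and $(1-g)^+$ | $n_{10}+n_{11}-m_0-m_1$ | $0$ | $0$ |
| $\psi$, if $g(c)\in[0,1]$ | $m_0+m_1$ | $\frac1{4k}$ | $0$ |
| $\psi$, if $g(c)\notin[0,1]$ | $m_0+m_1$ | $0$ | $\frac1{4k}$ |

Exactly one of the last two rows applies in each stratum. Summing over strata gives

$$D_{\rm I}\le\frac\omega{4k},\qquad D_{\rm I}+D_{\rm II}\le\frac1{4k}\sum_c(n_{00}+n_{01})=\frac\rho{4k}.$$

Some listed pair therefore has $\Phi(F,G)\ge\Phi(f,g)-\frac1k\min\{\rho/8,\ \omega/4\}$. Lem. 2 completes the proof. □

### B.5 Proof of Theorem 4

**Part (i).** The example of Sec. 4 has $P(X=0)=2/5$. Write $\pi(1,1)=a/k$ and $\pi(2,2)=b/k$ with integers $a,b$. For odd $k$, the integers $a+b-k$ and $a-b$ have opposite parity, so they cannot both vanish. By Lem. 3, $V^*-V^{(k)}\ge1/(20k)$.

Scale this population to total mass $5\rho/2$. Put the remaining mass in a stratum with its own row and column, where $X=1$ and $Y_0=Y_1=1$. Both rewards are identified there and are equal. The new data have $P(X=0)=\rho$ and

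$$V^*-V^{(k)}\ge\frac{5\rho}2\cdot\frac1{20k}=\frac{\rho}{8k}.$$

Thm. 3 gives the reverse inequality.

**Part (ii).** Let $n=2k$, and take variables $z_0,\dots,z_{n-1}$. For each ordered pair $(i,j)$, let $l\in\{0,\dots,n-1\}$ satisfy $i+j+l\equiv0\pmod n$, and impose

$$z_i+z_j+z_l=\frac{i+j+l}{n}.$$

This counting system has $N=3n^2$, and each variable has $3n$ occurrences. It is solved by $z_i=i/n$. With $\gamma=0$, Lem. 3 gives $V^*-V(\pi)\ge\Delta(\pi)/(30n^2)$.

Let the numbers $t_i$ attain the minima in Eq. (5). Put $\epsilon_i=t_i-i/n$, let $\bar\epsilon$ be their average, and put $r_{ij}=\epsilon_i+\epsilon_j+\epsilon_l$. By Eq. (11), $\sum_{i,j}|r_{ij}|\le\Delta(\pi)$. For fixed $i$, both $j$ and $l$ run over all indices, so

$$\frac1n\sum_jr_{ij}=\epsilon_i+2\bar\epsilon,\qquad\frac1{n^2}\sum_{i,j}r_{ij}=3\bar\epsilon.$$

It follows that $\sum_i|\epsilon_i|\le\Delta(\pi)/n+2n|\bar\epsilon|\le5\Delta(\pi)/(3n)$. Hence

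$$\sum_e\Big|\pi_e-\frac{v(e)}n\Big|\le\sum_e|\pi_e-t_{v(e)}|+3n\sum_i|\epsilon_i|\le6\Delta(\pi).$$

Now suppose $\pi$ takes at most $k$ values. Each value is at distance less than $1/(2n)$ from at most one of the points $i/n$. At least $n/2$ of these points are thus at distance at least $1/(2n)$ from all values of $\pi$. The left-hand side above is at least $\frac n2\cdot3n\cdot\frac1{2n}=\frac{3n}4$.

Therefore $\Delta(\pi)\ge n/8$, and $V^*-V(\pi)\ge1/(240n)=1/(480k)$. □

## C Additional Discussions

**Zero probabilities are not essential.** In Eq. (7), and in its maximization over $\pi$, the law of $(X,Y_0,Y_1,\mathbf C)$ enters only through the objective of a linear program, and it enters linearly. The value is always finite, so it is a maximum of finitely many linear functions of that law. Hence $V^*$ and $V^{(1)}$ are continuous in the law. Mixing the example of Sec. 4 with a small amount of the uniform law makes all probabilities positive and preserves $V^{(1)}<\mathbb E[Y]<V^*$.

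**The physician's intention can replace the coin.** Suppose a policy may also observe the action $X$ that current practice would take, as in [1]. The first two and last two terms of Eq. (8) then have separate policy variables. They are minimized at $\hat f$ and $\hat g$ respectively, with total value

$$n_{00}(f-1)^++n_{01}f^++n_{10}(-g)^++n_{11}(1-g)^+.$$

Rounding (I) with $k=1$ loses nothing on this expression. This larger policy class therefore always has a deterministic maximin policy.

**Thm. 3 is specific to two trials.** Take three binary covariates, each recorded by its own trial. Let $X=0$ always, so that $\rho=0$, and let $Y_1$ be an independent fair coin. Stratum $000$ has mass $2/6$ and observed success rate $1/2$. Strata $100$, $010$, $001$ and $111$ have mass $1/6$ each, with $Y=0$ in the first and $Y=1$ in the others.

The margins force $6q_1$ to equal $1-2\sigma$ on $000$, $\frac12-\sigma$ on $111$, and $\frac12+\sigma$ on the other three strata, for some $|\sigma|\le\frac12$. With the dominant actions outside $000$, the reward is

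$$\tfrac16\Big[\tfrac92+\sigma\big(1-2\pi(000)\big)\Big].$$

Determinism costs $1/12$ here, which is more than any instance with two trials allows.

**Stratum-wise bounds.** In the example of Sec. 4, every $q_x(c)$ vanishes in some compatible model. Even the best stratum-wise bounds thus certify only $\sum_c\max_xn_{x1}(c)=0.625$.

Our proofs do not use the sharpness claim of [13, Thm. 2]. The bounds there are valid, but they need not be sharp for three-valued covariates. Put mass $1/5$ on each of $(1,1),(1,2),(2,2),(2,3),(3,3)$, with $X=0$ and $Y_1$ an independent fair coin. The sums in column 1, row 1 and column 2 identify $q_1(2,2)=1/10$. The closed-form lower bound of [13, Thm. 1] for this quantity is $0$.

**Limitations.** We treat binary actions and outcomes, and we do not address sampling error. The worst-case cost of determinism is determined exactly only for $\rho\le2/5$. Over all $\rho$, our results place it between $1/20$ and $1/16$, and its exact value remains open.
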